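# Policy Gradient in Nearly Linear Time for Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policy gradient (RPG) methods need a worst transition kernel at every update. For $\ell_p$-balls, Kumar et al. found it in closed form, as a rank-one perturbation of the nominal kernel, provided that the nonnegativity constraints on probabilities are inactive. We remove this proviso. For balls of any radius in any symmetric norm, intersected with the simplex, we show that a matrix of rank at most $\log_2S+1$ carries at least half of the mass that the adversary moves. This gives an explicit robust gradient, and an algorithm that solves only polylogarithmically many linear systems in the nominal kernel. For all $s$- and $(s,a)$-rectangular $\ell_p$-balls with $S$ states and $A$ actions, an RPG update takes $\tilde O(S^2A)$ operations, with polylogarithmic dependence on both horizon and accuracy. For $p\in\{1,2,\infty\}$, the cost is nearly linear in the number of nonzero nominal transitions.

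## 1 Introduction

A robust Markov decision process (MDP) evaluates a policy under the least favorable model in an uncertainty set [2, 3]. If the set is a product over states, or over state-action pairs, this model is determined by a Bellman equation [4]. Gradient methods solve that equation and then apply the policy gradient theorem to the resulting model [5, 6].

Kumar, Derman, Geist, Levy and Mannor [1] showed that this step can be as cheap as its non-robust counterpart. Their main theorem expresses the robust gradient for $\ell_p$-balls through nominal occupation measures, at cost $\tilde O(S^2A)$ for a fixed discount factor $\gamma$. It has three limitations.

First, its worst kernel ignores nonnegativity, so it can be invalid at every positive radius when the nominal kernel has zero entries. Second, the $s$-rectangular proof uses a decoupling property of $\ell_p$, and other norms are left open. Third, the algorithm iterates a $\gamma$-contraction, which takes a number of steps proportional to the horizon $H=(1-\gamma)^{-1}$. A non-robust gradient needs only polylogarithmic dependence on $H$ [16, 17].

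We address these limitations together. Our contributions are as follows: *(i)* we find a logarithmic-rank structure in the worst kernel of every symmetric ball intersected with the simplex; *(ii)* we deduce an expression for the robust occupation measure and gradient; *(iii)* we reduce robust evaluation exactly to a fixed-point problem in $O(\log S)$ variables; *(iv)* we compute RPG in nearly linear time for all $\ell_p$-balls, radii and discount factors. The same argument reduces $(s,a)$-rectangular planning to polylogarithmically many ordinary MDPs.

## 2 Related work

The closed forms in [1] build on the equivalence between robustness and regularization [7]. They were extended to non-rectangular balls in [8], where the rank-one structure leads to a scalar search. That extension also assumes inactive nonnegativity constraints.

When the constraints are enforced, fast Bellman updates are known for $\ell_1$, $\ell_2$ and $\ell_\infty$ [9, 10, 11], but value iteration uses $\tilde O(H)$ of them. Policy iteration is strongly polynomial for several $(s,a)$-rectangular polytopes when $\gamma$ is fixed [12, 13]. For arbitrary $\gamma$, polyhedral evaluation is a linear program, and $(s,a)$-rectangular planning was recently shown to take polynomial time [14]. To our knowledge, no earlier bound for the sets studied here is both nearly linear in the input and polylogarithmic in $H$. We study the cost of one gradient. Global convergence of gradient ascent is a separate question, examined in [19].

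**Table 1.** Cost of one gradient, up to logarithmic factors. The nominal kernel has $N\le S^2A$ nonzero entries.

| Uncertainty set | Cost | Reference |
|---|---|---|
| None | $N$ | [16, 17] |
| $\ell_p$-ball, nonnegativity inactive | $S^2A$ for fixed $\gamma$ | [1] |
| $\ell_1,\ell_2,\ell_\infty$-ball in the simplex | $H$ Bellman updates | [9, 10, 11] |
| Rectangular polytope | polynomial in the input length | [14] |
| $\ell_p$-ball in the simplex, $1\le p\le\infty$ | $S^2A$ | **This work** |
| $\ell_1,\ell_2,\ell_\infty$-ball in the simplex | $N$ | **This work** |
| Any symmetric ball in the simplex | $S^2A$, plus a convex program per state | **This work** |

Several of our tools have precedents. Low-rank inversion of the worst kernel comes from [1], and factor models [20] impose a low-dimensional adversary by assumption. Restricting sums of order statistics to geometrically spaced sizes is a known way to approximate symmetric norms [21]. We keep the remainder of this approximation, so no accuracy is lost. Diagonal shifts serve as preconditioners in [16]. Our auxiliary path-following routine is in the spirit of box-constrained Newton methods [22].

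## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the sup-norm and its induced matrix norm. A scalar added to a vector is added to every coordinate. For $v\in\mathbb R^S$, let $v_{(1)}\le\dots\le v_{(S)}$ be its sorted entries and $C_k(v)=\sum_{i\le k}v_{(i)}$. We write $z\preceq z'$ if $C_k(z)\le C_k(z')$ for all $k$.

Given $\epsilon\in(0,1)$, set $L=\log_2(4SAH/\epsilon)$. The notation $\tilde O$ hides a fixed power of $L$. Costs count real arithmetic operations and comparisons, including the powers needed for $\ell_p$-norms.

### 3.1 Markov Decision Processes

Fix $\gamma\in[0,1)$, an initial distribution $\mu$ and a policy $\pi$. A model $(P,R)$ induces a stochastic matrix $P^\pi$ and a reward vector $R^\pi$. Its value, occupation measure and Q-value are
$$v^\pi_{(P,R)}=(I-\gamma P^\pi)^{-1}R^\pi,\qquad d^\pi_P=\mu^\top(I-\gamma P^\pi)^{-1},\qquad Q^\pi_{(P,R)}=R+\gamma Pv^\pi_{(P,R)}.$$
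By [5], the return $\rho^\pi_{(P,R)}=\langle\mu,v^\pi_{(P,R)}\rangle$ has gradient $\sum_{s,a}g^\pi_{(P,R)}(s,a)\nabla\pi_s(a)$, where $g^\pi_{(P,R)}(s,a)=d^\pi_P(s)Q^\pi_{(P,R)}(s,a)$.

Let $P_0$ be the nominal kernel. A **nominal solve** is an approximate solution of a linear system in $I+\Lambda-\gamma P_0^\pi$ or its transpose, where $\Lambda$ is diagonal with entries in $[0,3]$. This is non-robust evaluation with discount $\gamma/(1+\Lambda_{ss})$ at state $s$.

**Proposition 3.1** ([16, Thm. 2], with the solver of [17]). *Let $F\ge0$ be an $S\times S$ matrix with row sums at most $\gamma$. Given $c\in\mathbb R^S$ and $\xi\in(0,1)$, one can find $x$ with $\|(I-F)x-c\|_2\le\xi\|c\|_2$ in expected time $(S+\operatorname{nnz}F)\log^{O(1)}(2SH/\xi)$. The same holds for $F^\top$.*

The expected-time form follows by checking the residual and repeating on failure. Taking $F=\gamma(I+\Lambda)^{-1}P_0^\pi$ shows that a nominal solve to accuracy $2^{-\operatorname{poly}(L)}$ costs $\tilde O(N)$.

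### 3.2 Robust Markov Decision Processes

Let $\mathcal U=\times_s(\mathcal P_s\times\mathcal R_s)$ be compact and convex, with $\mathcal R_s\subseteq[-1,1]^A$. The robust value $v^\pi_{\mathcal U}=\min_{(P,R)\in\mathcal U}v^\pi_{(P,R)}$ is the fixed point of the $\gamma$-contraction
$$T^\pi_{\mathcal U}v=\min_{(P,R)\in\mathcal U}(R^\pi+\gamma P^\pi v).$$
Any minimizer at $v=v^\pi_{\mathcal U}$ is a worst model [4]. Its reward attains $r(s)=\min_{R_s\in\mathcal R_s}\langle\pi_s,R_s\rangle$. We take this reward as given. For $\ell_p$ reward balls, it has a closed form that costs $O(SA)$ [1].

#### 3.2.1 Ball Constrained Uncertainty Sets

**Definition 3.2.** A nonempty compact convex set of matrices is *symmetric* if it is invariant under changing the sign of any entry and under permuting the entries of any one row. We call $\mathcal U$ symmetric if there are symmetric sets $\mathcal K_s\subset\mathbb R^{A\times S}$ such that
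$$\mathcal P_s=\{P_s\in\mathbb R^{A\times S}:\ P_s\ge0,\ P_s\mathbf 1=\mathbf 1,\ P_s-P_0(\cdot|s,\cdot)\in\mathcal K_s\}.$$

The entrywise $\ell_p$-ball of radius $\beta_s$ gives the $s$-rectangular set $\mathcal U^{\mathtt s}_p$. A product of row balls of radii $\beta_{s,a}$ gives $\mathcal U^{\mathtt{sa}}_p$. Mixed norms, Orlicz norms, top-$k$ norms and intersections of their balls are also covered. The norm may differ from state to state.

#### 3.2.2 Robust Gradient Method

As in [1], the robust gradient $\partial_\pi\rho^\pi_{\mathcal U}$ is the ordinary gradient at a worst model. That model need not be unique or continuous in the data. We therefore measure accuracy through an approximately worst model, as in [6].

**Definition 3.3.** An *$\epsilon$-RPG* consists of a model $(\hat P,\hat R)\in\mathcal U$ and a vector $\hat g$ such that
$$\|v^\pi_{(\hat P,\hat R)}-v^\pi_{\mathcal U}\|\le\epsilon,\qquad\|\hat g-g^\pi_{(\hat P,\hat R)}\|_1\le\epsilon.$$

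By compactness, every limit point as $\epsilon\to0$ is an exact robust gradient.

We use the following theorem of OpenAI in dimension $O(\log S)$. Appendix G gives a second route to our results that does not depend on it.

**Proposition 3.4** (as stated in [14, Thm. 10]; see also [15]). *Let $f:[-1,1]^n\to[-1,1]^n$ be $(1-2^{-b})$-Lipschitz in the sup-norm. Suppose an oracle evaluates $f$ at dyadic points to any requested number of bits. A deterministic algorithm finds a point within $2^{-k}$ of the fixed point using $\operatorname{poly}(n+b+k)$ bit operations, including all query and answer bits.*

## 4 Towards RPG: The Worst Quantities in the Simplex

We describe the worst kernel, then its occupation measure, and finally the robust Q-value. All proofs are in the appendix.

We begin by separating the mass that the adversary removes from the mass that it adds. Fix a symmetric set $\tilde{\mathcal K}_s\subset\mathbb R^{A\times2S}$ with $\mathcal K_s=\{Z:(Z,0)\in\tilde{\mathcal K}_s\}$. For $\ell_p$, take the same balls in twice the dimension. In general, take the matrices for which every choice of $S$ entries from each row gives an element of $\mathcal K_s$. Define
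$$\mathcal F_s=\{(b,x)\in\tilde{\mathcal K}_s:\ 0\le b_a\le P_0(\cdot|s,a),\ x_a\ge0,\ \langle b_a,\mathbf 1\rangle=\langle x_a,\mathbf 1\rangle\ \ \forall a\},$$
$$\kappa_s(u,z)=\max_{(b,x)\in\mathcal F_s}\sum_a\pi_s(a)\big(\langle b_a,u\rangle-\langle x_a,z\rangle\big),\qquad M_s(u,z)=(P_0^\pi u)(s)-\kappa_s(u,z).$$

The function $\kappa_s$ extends the variance penalty of [1] by pricing removed and added mass separately. A **sweep** takes $u,z$ and scalars $(t_s)$. For each $s$, it returns a feasible, approximately optimal point for $\kappa_s(u+t_s,z)$. These convex programs have twice as many variables as those of a robust Bellman update.

**Proposition 4.1.** *For every state $s$:*

*(a) $(T^\pi_{\mathcal U}v)(s)=r(s)+\gamma M_s(v,v)$.*

*(b) $\kappa_s$ is convex, nondecreasing and 1-Lipschitz in $u$. Moreover, $\kappa_s(u+c,z+c)=\kappa_s(u,z)$ and $|\kappa_s(u,z)|\le\|u\|+\|z\|$.*

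*(c) If $u\le u'+c$ and $z\preceq z'+c$, then $M_s(u,z)\le M_s(u',z')+c$.*

### 4.1 Worst Kernel

The rank-one property fails badly in the simplex. Take one action, a permutation matrix $P_0$, and $\ell_1$-radius $\beta\in(0,2)$. If $s_1$ is the unique state of least robust value, the worst perturbation is $\frac\beta2(\mathbf 1e_{s_1}^\top-P_0)$, which has rank $S-1$.

A weaker property always holds. Put $J=\lfloor\log_2S\rfloor+1$. Given $v$, order the states by increasing value, breaking ties by index. Let $U_v$ be the $J\times S$ matrix whose row $j\in\{0,\dots,J-1\}$ is the uniform distribution on the first $2^j$ states.

**Theorem 4.2.** *A symmetric uncertainty set has a worst kernel $P$ with*
$$P^\pi=P_0^\pi-B+WU+E,\tag{1}$$
*where $U=U_{v^\pi_{\mathcal U}}$, the matrices $B,W,E$ are nonnegative, and*
$$B\le P_0^\pi,\qquad m:=B\mathbf 1=W\mathbf 1+E\mathbf 1,\qquad E\mathbf 1\le m/2.\tag{2}$$

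At every state, at least half of the displaced mass thus goes to a mixture of $J$ distributions that all states share.

### 4.2 Robust Occupation Measure

The matrices $B$ and $E$ may have high rank. We control them by adding discounting at twice the rate $m$ and then removing it.

**Theorem 4.3.** *Suppose (1) and (2) hold with $B,W,E\ge0$ and $U$ row-stochastic. Set $\Lambda=2\gamma\operatorname{diag}(m)$ and*
$$D_0=(I+\Lambda-\gamma P_0^\pi)^{-1},\quad D_1=\sum_{k\ge0}(-\gamma D_0B)^kD_0,\quad D_2=\sum_{k\ge0}\big(D_1(\Lambda+\gamma E)\big)^kD_1.$$
*Then $\|\gamma D_0B\|\le\frac12$, $\|D_1(\Lambda+\gamma E)\|\le\frac56$, $\|\gamma UD_2W\|\le\gamma$, and*
$$d^\pi_P=\mu^\top D_2+c^\pi,\qquad c^\pi:=\gamma\mu^\top D_2W(I_J-\gamma UD_2W)^{-1}UD_2.\tag{3}$$

The rates $1/2$ and $5/6$ do not depend on the discount, the radii or the norms. A $J\times J$ inverse replaces the scalar denominator in [1].

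### 4.3 Robust Q-values

Formula (3) requires the worst kernel, and hence the robust value. To compute that value, we treat the $J$ averages $Y(v)=U_vv$ as separate unknowns. Explicitly, $Y_j(v)=2^{-j}C_{2^j}(v)$.

For $w\in\mathbb R^S$ and $y\in\mathbb R^J$, set $f_0=0$ and
$$f_k(w,y)=2^jy_j+\sum_{i=2^j+1}^kw_{(i)}\qquad(2^j\le k<2^{j+1},\ k\le S).$$
Let $\zeta(w,y)\in\mathbb R^S$ be the vector of successive increments of the greatest convex minorant of $k\mapsto f_k$ on $\{0,\dots,S\}$. Sorting and a convex hull computation give it in $O(S\log 2S)$ operations.

**Lemma 4.4.** *The vector $\zeta(w,Y(w))$ is $w$ in sorted order. If $w\le w'+c$ and $y\le y'+c'$ with $c\ge c'$, then*
$$\zeta(w,y)\preceq\zeta(w',y')+(c+c')/2.$$

Fixing $y$ therefore halves the influence of $w$. Define $(T_yv)(s)=r(s)+\gamma M_s(v,\zeta(v,y))$.

**Theorem 4.5.** *The operator $T_y$ has a unique fixed point $V(y)$. The maps $V$ and $G=Y\circ V$ are $\gamma$-Lipschitz, and $G$ maps $[-H,H]^J$ into itself. Its fixed point $y^*$ satisfies $V(y^*)=v^\pi_{\mathcal U}$.*

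*For $y\in[-H,H]^J$ and $\xi\in(0,1)$, one can compute $V(y)$ within $\xi$ using $\operatorname{poly}(L+\log\xi^{-1})$ nominal solves and sweeps, with $\tilde O(S)$ further operations for each.*

Iterating $T_y$ would be too slow to prove the last claim. Instead, fix $y$ and let $\Phi_w(u)$ be the solution $v$ of
$$v(s)=r(s)+\gamma(P_0^\pi v)(s)-\gamma\kappa_s\big(u+2(v(s)-w(s)),\ \zeta(w,y)\big)\qquad\forall s.\tag{4}$$
The shift $2(v(s)-w(s))$ plays the role of $\Lambda$. It adds discounting at twice the rate at which mass is moved, without requiring us to know that rate.

**Lemma 4.6.** *The map $\Phi_w$ is a well-defined $\frac12$-contraction. If $\Psi(w)$ denotes its fixed point, then $\Psi$ is a $\frac56$-contraction with fixed point $V(y)$.*

The nonlinear term in row $s$ of (4) depends on $v$ only through $v(s)$. The next lemma solves such equations. It is an auxiliary tool, and we claim no novelty for it.

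**Lemma 4.7.** *Let each $\phi_s:\mathbb R\to\mathbb R$ be convex, nondecreasing and 2-Lipschitz, and let $v[\phi]$ solve*
$$v(s)=r(s)+\gamma(P_0^\pi v)(s)-\phi_s(v(s))\qquad\forall s.\tag{5}$$
*Given $\Gamma\ge1$ bounding $\|v[\phi]\|$ and every $|\phi_s(0)|$, one can compute $v[\phi]$ within $\xi\in(0,1)$ in $O(\log(2H)\log(2H\Gamma/\xi))$ steps. Each step uses one nominal solve and $O(\log2H)$ approximate evaluations of each $\phi_s$.*

Once the robust value is known, one sweep gives a worst kernel $P$. With $R$ the worst reward, the robust Q-value is $Q^\pi_{\mathcal U}=R+\gamma Pv^\pi_{\mathcal U}$.

## 5 Robust Policy Gradient

**Theorem 5.1 (RPG).** *Let $\mathcal U$ be any symmetric rectangular uncertainty set, $\pi$ any policy and $\gamma\in[0,1)$.*

*(i) At the worst model of Theorem 4.2,*
$$\partial_\pi\rho^\pi_{\mathcal U}=\sum_{s,a}\big((\mu^\top D_2)(s)+c^\pi(s)\big)\,Q^\pi_{\mathcal U}(s,a)\,\nabla\pi_s(a).$$

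*(ii) Algorithm 1 returns an $\epsilon$-RPG using $\operatorname{poly}(L)$ nominal solves and sweeps, each to accuracy $2^{-\operatorname{poly}(L)}$, and $\tilde O(S^2A)$ further operations.*

*(iii) For $\mathcal U^{\mathtt s}_p$ and $\mathcal U^{\mathtt{sa}}_p$, with any $p\in[1,\infty]$ and any radii, the total expected cost is $\tilde O(S^2A)$. For $p\in\{1,2,\infty\}$ it is $\tilde O(N)$, with $\hat P$ returned in compressed form.*

**Algorithm 1: RPG in the simplex**

**Input:** $\pi,\mu,\epsilon$. **Initialize:** $\delta=\epsilon/(5AH^2)$ and a worst reward $\hat R$.

1. Find $\hat y\in[-H,H]^J$ within $\delta/2$ of $y^*$ by Proposition 3.4. Evaluate $V$ by iterating $\Psi$, evaluate $\Psi(w)$ by iterating $\Phi_w$, and evaluate $\Phi_w$ by Lemma 4.7.
2. Compute $\hat v$ within $\delta/2$ of $V(\hat y)$.
3. For each $s$, find a $\delta$-optimal $(b,x)$ for $\kappa_s(\hat v,\hat v)$. Rearrange each $x_a$ to be nonincreasing in the order given by $\hat v$. Set $\hat P(\cdot|s,a)=P_0(\cdot|s,a)-b_a+x_a$.
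4. Use (3), with $U=U_{\hat v}$, to compute $\hat d$ with $\|\hat d-d^\pi_{\hat P}\|_1\le\delta$.
5. Set $\hat Q=\hat R+\gamma\hat P\hat v$. Return $(\hat P,\hat R)$ and $\hat g(s,a)=\hat d(s)\hat Q(s,a)$.

### 5.1 Complexity Analysis

Each of the four nested loops in Step 1 has polylogarithmic length. The outermost works in dimension $J\le L$, the next two contract at fixed rates, and the innermost is Lemma 4.7. For $\ell_p$-balls, a sweep reduces to bisection on Lagrange multipliers. The factor $H$ of robust value iteration is thus replaced by a power of $L$, while the dependence on the input size stays nearly linear.

**Generalization to planning.** The reduction also allows a maximum over actions.

**Corollary 5.2.** *For a symmetric $(s,a)$-rectangular set, finding an $\epsilon$-optimal robust policy reduces to $\operatorname{poly}(L)$ sweeps and ordinary MDPs with $S+1$ states and $A$ actions. For $\mathcal U^{\mathtt{sa}}_p$, with any $p\in[1,\infty]$, the expected cost is $\tilde O(S^2A+S^{2.5})$.*

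## 6 Discussion

For $\ell_p$-balls in the simplex, robust gradients can be computed in nearly linear time even though the worst perturbation can have almost full rank. It suffices that a constant fraction of the displaced mass has low rank.

The result is asymptotic. The hidden power of $L$ is large, and we report no experiments. As in [1], rewards do not depend on the next state. We also use symmetry across the whole state space, which excludes support-restricted balls and Kullback–Leibler sets. Nonsymmetric norms, which [1] treats in the $(s,a)$-case when nonnegativity is inactive, are not covered either. Without symmetry, robust evaluation includes solving an arbitrary MDP, since the adversary's choices can encode its actions [13]. We leave open whether Corollary 5.2 extends to $s$-rectangular planning.

# Appendix

## A Removed and Added Mass

### A.1 Proof of Proposition 4.1

(a) By convexity and sign invariance, decreasing the magnitudes of entries preserves membership in a symmetric set.

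Let $(b,x)\in\mathcal F_s$. The matrix $(\max(b,x),\min(b,x))$ is a row-wise permutation of $(b,x)$, and $|x-b|\le\max(b,x)$. Hence $(x-b,0)\in\tilde{\mathcal K}_s$. The other constraints of $\mathcal F_s$ then give $P_0(\cdot|s,\cdot)-b+x\in\mathcal P_s$.

Conversely, let $P_0(\cdot|s,\cdot)+Z\in\mathcal P_s$. The pair $(Z^-,Z^+)$ of negative and positive parts is a row-wise permutation of $(|Z|,0)$. Also $Z^-\le P_0(\cdot|s,\cdot)$, and each row of $Z$ sums to zero. Thus $(Z^-,Z^+)\in\mathcal F_s$, which proves (a).

(b) As a function of $u$, $\kappa_s$ is a maximum of affine functions whose coefficients are nonnegative and sum to at most one. The last two claims follow from $\langle b_a,\mathbf 1\rangle=\langle x_a,\mathbf 1\rangle\le1$.

(c) We have
$$M_s(u,z)=\min_{(b,x)\in\mathcal F_s}\sum_a\pi_s(a)\big(\langle P_0(\cdot|s,a)-b_a,u\rangle+\langle x_a,z\rangle\big).$$
Take a minimizer $(b,x)$ for $(u',z')$. Rearrange each $x_a$ into a vector $\tilde x_a$ ordered oppositely to $z$. This preserves feasibility. Let $\alpha_1\ge\dots\ge\alpha_S$ be the entries of $x_a$, with $\alpha_{S+1}=0$. Summation by parts and the rearrangement inequality give
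$$\langle\tilde x_a,z\rangle=\sum_k(\alpha_k-\alpha_{k+1})C_k(z)\le\sum_k(\alpha_k-\alpha_{k+1})(C_k(z')+kc)\le\langle x_a,z'\rangle+c\langle x_a,\mathbf 1\rangle.$$
The term in $u$ exceeds the corresponding term in $u'$ by at most $c(1-\langle b_a,\mathbf 1\rangle)$. Adding the two bounds proves (c). ∎

## B Worst Kernel

### B.1 Proof of Theorem 4.2

Order the states by $v=v^\pi_{\mathcal U}$, and choose a maximizer $(b^s,x^s)$ for each $\kappa_s(v,v)$. Rearranging each $x^s_a$ to be nonincreasing preserves feasibility and cannot decrease the objective. By Proposition 4.1(a), the kernel $P(\cdot|s,a)=P_0(\cdot|s,a)-b^s_a+x^s_a$ is worst.

Let $B$ and $X$ have rows $\sum_a\pi_s(a)b^s_a$ and $\sum_a\pi_s(a)x^s_a$. Then $0\le B\le P_0^\pi$ and $B\mathbf 1=X\mathbf 1$. With $X(s,k)=0$ for $k>S$, define
$$W(s,j)=2^j\big(X(s,2^j)-X(s,2^{j+1})\big)\ge0,\qquad E=X-WU.$$

Let $\mathbf 1_{[k]}$ indicate the first $k$ states. Then
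$$X(s,\cdot)=\sum_k\big(X(s,k)-X(s,k+1)\big)\mathbf 1_{[k]},$$
with nonnegative coefficients. Row $s$ of $WU$ is obtained by replacing each $\mathbf 1_{[k]}$ with $\mathbf 1_{[2^j]}$, where $2^j\le k<2^{j+1}$. This increases no entry and keeps at least half of the mass. Thus $E\ge0$ and $E\mathbf 1\le m/2$. ∎

The decomposition used only feasibility and the ordering of the rows $x^s_a$. It therefore also applies to $\hat P$ in Algorithm 1.

## C Occupation Matrix

### C.1 Proof of Theorem 4.3

Consider
$$F_0=I+\Lambda-\gamma P_0^\pi,\qquad F_1=F_0+\gamma B,\qquad F_2=F_1-\Lambda-\gamma E.$$
Each has the form $I+\Lambda'-\gamma P'$, where $\Lambda'\ge0$ is diagonal and $P'$ is substochastic. Their inverses are therefore nonnegative. By (2),
$$F_0\mathbf 1=(1-\gamma)\mathbf 1+2\gamma m,\quad F_1\mathbf 1=(1-\gamma)\mathbf 1+3\gamma m,\quad F_2\mathbf 1=(1-\gamma)\mathbf 1+\gamma W\mathbf 1.$$
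In particular, $\|F_i^{-1}\|\le H$ for each $i$.

The first identity gives $\gamma D_0m\le\frac12\mathbf 1$. Hence $\|\gamma D_0B\|\le\frac12$, and the Neumann series gives $D_1=F_1^{-1}$.

The second gives $\gamma D_1m\le\frac13\mathbf 1$. Since $(\Lambda+\gamma E)\mathbf 1\le\frac52\gamma m$, we obtain the bound $\frac56$ and $D_2=F_2^{-1}$.

The third gives $\gamma D_2W\mathbf 1=\mathbf 1-(1-\gamma)D_2\mathbf 1\le\gamma\mathbf 1$, because $D_2\mathbf 1\ge\mathbf 1$. Hence $\|\gamma UD_2W\|\le\gamma$. Finally, $I-\gamma P^\pi=F_2-\gamma WU$, so (3) is the Woodbury identity. ∎

## D Robust Q-value

### D.1 Proof of Lemma 4.4

If $y=Y(w)$, then $f_k=C_k(w)$, which is already convex in $k$. This proves the first claim.

Order statistics are monotone and commute with adding constants. Since $2^j\ge k/2$ and $c\ge c'$,
$$f_k(w,y)\le f_k(w',y')+2^jc'+(k-2^j)c\le f_k(w',y')+k(c+c')/2.$$
Taking the greatest convex minorant preserves inequalities and commutes with adding a linear function. The minorant vanishes at $0$ and has nondecreasing increments, so its value at $k$ is $C_k(\zeta)$. ∎

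### D.2 A comparison lemma

**Lemma D.1.** *For continuous nondecreasing functions $\phi_s$, equation (5) has a unique solution $v=v[\phi]$. Let $\psi$ be another such family, and let $\delta,\eta\ge0$ satisfy*
$$\psi_s(v(s)-\delta)-\eta\le\phi_s(v(s))\le\psi_s(v(s)+\delta)+\eta\qquad\forall s.$$
*Then $\|v[\psi]-v\|\le\max(\delta,H\eta)$.*

*Proof.* The map $t\mapsto t+\phi_s(t)$ is a bijection with a 1-Lipschitz inverse. Thus (5) is the fixed-point equation of a $\gamma$-contraction.

Let $v'=v[\psi]$, and suppose that $c=\max_s(v'-v)(s)>\delta$. At a maximizing state, $\psi_s(v'(s))\ge\phi_s(v(s))-\eta$. Subtracting the two equations gives $c\le\gamma c+\eta$, so $c\le H\eta$. The other hypothesis bounds $v-v'$ in the same way. ∎

### D.3 Proof of Lemma 4.6

Equation (4) is (5) with
$$\phi_s(t)=\gamma\kappa_s\big(u+2(t-w(s)),\zeta(w,y)\big).$$
By Proposition 4.1(b), this function is convex, nondecreasing and 2-Lipschitz. Let $\psi_s$ be the same function with $u'$ in place of $u$. For $\delta=\|u-u'\|/2$, monotonicity gives $\psi_s(t-\delta)\le\phi_s(t)\le\psi_s(t+\delta)$. Lemma D.1 shows that $\Phi_w$ is a $\frac12$-contraction.

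Let $v=\Psi(w)$. Translation invariance of $\kappa_s$ turns (4), with $u=v$, into
$$v(s)=r(s)+\gamma M_s(v,z_s),\qquad z_s=\zeta(w,y)-2(v(s)-w(s)).$$
Define $v',z'_s$ from $w'$ in the same way. Put $\alpha=\|w-w'\|$, and suppose that $c=\max_s(v-v')(s)>5\alpha/6$. At a maximizing state $s$, Lemma 4.4 gives
$$z_s\preceq z'_s+\alpha/2-2c+2\alpha\preceq z'_s+c.$$
Since also $v\le v'+c$, Proposition 4.1(c) yields $c\le\gamma c$, a contradiction. Exchanging $w$ and $w'$ proves that $\Psi$ is a $\frac56$-contraction.

Finally, $u=w=v=V(y)$ satisfies (4), so $V(y)$ is the fixed point of $\Psi$. Its existence is shown independently in D.5. ∎

### D.4 Proof of Lemma 4.7

Replace $\phi_s(t)$ by $\phi_s(\max(t,-\Gamma))$. This preserves the hypotheses and the solution. Set $\theta=15/16$ and $K=\lceil16\ln(256H)\rceil$, so that $\theta^K\le1/(256H)$.

Let $\tau$ be geometric, with $\Pr(\tau=k)=(1-\theta)\theta^k$ for $k\ge0$. Then $\mathbb E(\tau-k)_+=15\theta^k$. For $h\ge0$, define
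$$\phi^h_s(t)=\mathbb E\,\phi_s(t+(\tau-K)h),\qquad v^h=v[\phi^h].$$
We follow $v^h$ towards $v^0=v[\phi]$.

**The path is Lipschitz.** Put $\Delta=|h-h'|$. Since $|\tau-K|\le K+(\tau-K)_+$,
$$\phi_s^h(t)\le\phi_s^{h'}(t+K\Delta)+30\theta^K\Delta,$$
and the same holds with $h,h'$ exchanged. Lemma D.1 gives
$$\|v^h-v^{h'}\|\le K|h-h'|.\tag{6}$$

**Initialization.** Let $h_0=32H\Gamma$, and let $\bar\phi_s$ be the constant $\phi_s(-\Gamma)$. Then $\|v[\bar\phi]\|\le H(1+3\Gamma)\le h_0/8$. For $t\le h_0/8$,
$$0\le\phi_s^{h_0}(t)-\bar\phi_s\le2h_0\,\mathbb E(\tau-K+1)_+=32h_0\theta^K\le h_0/(8H).$$
Lemma D.1 gives $\|v^{h_0}\|\le h_0/4$. So $\tilde v=0$ and $h=h_0$ satisfy the invariant $\|\tilde v-v^h\|\le h/4$.

**One step.** Assume the invariant. Put $t_s=\tilde v(s)-h/2$ and $I_s=[t_s,t_s+h]$. Let $\chi_s$ be the affine function that agrees with $\phi^h_s$ at the endpoints of $I_s$, and let $\lambda_s\in[0,2]$ be its slope. The identity
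$$\phi_s^h(t)=(1-\theta)\phi_s(t-Kh)+\theta\phi_s^h(t+h)$$
shows that the right derivatives satisfy $(\phi^h_s)'(t_s)\ge\theta(\phi^h_s)'(t_s+h)\ge\theta\lambda_s$. By convexity, for $t\in I_s$,
$$\chi_s(t)\ge\phi_s^h(t)\ge\phi_s^h(t_s)+\theta\lambda_s(t-t_s)\ge\chi_s(t-h/16).$$
Since $v^h(s)\in I_s$, Lemma D.1 gives $\|v[\chi]-v^h\|\le h/16$. In particular, $v[\chi](s)\in I_s$.

Compute both endpoint values within $h/(32H)$. For this, replace $\tau$ by $\min(\tau,2K)$, at an error of at most $30h\theta^{2K}\le h/(64H)$, and evaluate each remaining term within $h/(64H)$. If the right estimate is below the left one, raise it to the left one. This preserves the error bound.

The resulting affine function $\hat\chi_s$ has slope in $[0,3]$ and is within $h/(32H)$ of $\chi_s$ on $I_s$. Lemma D.1 gives $\|v[\hat\chi]-v[\chi]\|\le h/32$. One nominal solve computes $v[\hat\chi]$ within $h/32$, and hence $v^h$ within $h/8$.

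Set $h'=(1-1/(16K))h$. By (6), the new estimate is within $3h/16\le h'/4$ of $v^{h'}$. The invariant is restored.

**Termination.** Stop when $(K+1)h\le\xi$. By (6), the error is at most $h/4+Kh\le\xi$. This takes $O(K\log((K+1)h_0/\xi))$ steps. ∎

### D.5 Proof of Theorem 4.5

Lemma 4.4 and Proposition 4.1(c) show that
$$v\le v'+c,\quad y\le y'+c\quad\Longrightarrow\quad T_yv\le T_{y'}v'+\gamma c.\tag{7}$$
In particular, $T_y$ is a $\gamma$-contraction, so $V(y)$ exists and is unique.

Suppose $y\le y'+c$ with $c\ge0$, and put $e=\max_s(V(y)-V(y'))(s)$. By (7), $e\le\gamma\max(e,c)$, so $e\le\gamma c$. Since $Y$ is monotone and commutes with adding constants,
$$y\le y'+c,\quad c\ge0\quad\Longrightarrow\quad G(y)\le G(y')+\gamma c.\tag{8}$$
This proves both Lipschitz claims.

As $T_00=r$, (7) also gives $\|T_yv\|\le1+\gamma\max(\|v\|,\|y\|)$. Hence $\|y\|\le H$ implies $\|G(y)\|\le\|V(y)\|\le H$.

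By Proposition 4.1(c), permuting $z$ does not change $M_s(u,z)$. Lemma 4.4 therefore gives $T_{Y(v)}v=T^\pi_{\mathcal U}v$. It follows that $y^*=Y(v^\pi_{\mathcal U})$ satisfies $V(y^*)=v^\pi_{\mathcal U}$ and $G(y^*)=y^*$.

For the cost, consider a $\frac56$-contraction whose fixed point has norm at most $C$. Iterate it from zero, with error at most $\xi/12$ per step. After $k$ steps the error is at most $(5/6)^kC+\xi/2$. All iterates and their exact images have norm at most $2C+1$.

Apply this first to $\Psi$, with $C=H$. Apply it next to each $\Phi_w$, with $C=3H$ and target accuracy $\xi/12$. We need $O(\log^2(2H/\xi))$ evaluations of $\Phi_w(u)$, each within $\xi/144$. Throughout,
$$\|w\|\le3H,\qquad\|u\|,\|\Phi_w(u)\|\le7H,\qquad\|\zeta(w,y)\|\le6HS.$$
The last bound holds because $|f_k|\le3HS$. So Lemma 4.7 applies with $\Gamma=19HS$. Evaluating every $\phi_s$ once is one sweep. ∎

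## E Robust Policy Gradient

### E.1 Proof of Theorem 5.1(i) and (ii)

Part (i) follows by substituting (3) into the policy gradient theorem.

For Step 1, apply Proposition 3.4 to $y\mapsto G(Hy)/H$, and clip the result to the box. The dimension is $J\le L$, and the other two parameters are $O(L)$. There are $\operatorname{poly}(L)$ queries of $\operatorname{poly}(L)$ bits, and Theorem 4.5 answers them within the stated budget. Since $V$ is $\gamma$-Lipschitz, Step 2 gives $\|\hat v-v^\pi_{\mathcal U}\|\le\delta$.

The model in Step 3 belongs to $\mathcal U$ by A.1. Its Bellman update at $\hat v$ is within $\delta$ of $T^\pi_{\mathcal U}\hat v$, and hence within $3\delta$ of $\hat v$. Therefore
$$\|v^\pi_{(\hat P,\hat R)}-\hat v\|\le3H\delta,\qquad\|v^\pi_{(\hat P,\hat R)}-v^\pi_{\mathcal U}\|\le4H\delta\le\epsilon.$$

For Step 4, Appendix B provides (1) and (2) for $\hat P$. We need the $J+1$ rows of $\mu^\top D_2$ and $UD_2$. On row vectors with the $\ell_1$-norm, right multiplication by a matrix $F$ has norm $\|F\|$. The two series thus contract errors at rates $1/2$ and $5/6$. Moreover, $D_0,D_1,D_2$ and $(I_J-\gamma UD_2W)^{-1}$ all have norm at most $H$.

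Keeping $O(L)$ terms of each series and solving to accuracy $2^{-O(L)}$ therefore gives $\hat d$ within $\delta$. This uses $O(L^3)$ nominal solves and products with $B$ and $E$.

Finally, $\|\hat Q-Q^\pi_{(\hat P,\hat R)}\|\le3H\delta$, $\|\hat Q\|\le2H$ and $\|d^\pi_{\hat P}\|_1=H$. Thus
$$\|\hat g-g^\pi_{(\hat P,\hat R)}\|_1\le A(2H\delta+3H^2\delta)\le\epsilon.\qquad∎$$

## F Complexity Analysis

### F.1 Bisection with a feasible output

Let $f$ be concave and $g$ convex on a convex set, with $|g|\le C$. Suppose that for each $\lambda\in[\lambda_-,\lambda_+]$ we can find a $\xi$-maximizer $q_\lambda$ of $f-\lambda g$, and that $g(q_{\lambda_-})\ge0\ge g(q_{\lambda_+})$.

Bisect while preserving these signs, until $\lambda_+-\lambda_-\le\xi/C$. Choose $\omega\in[0,1]$ with $\omega g(q_{\lambda_-})+(1-\omega)g(q_{\lambda_+})=0$. Let $q$ and $\bar\lambda$ be the corresponding averages of the two points and the two multipliers. Then $g(q)\le0$, with equality if $g$ is affine. Averaging the two optimality inequalities gives, for every $q'$,
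$$f(q)\ge f(q')-\bar\lambda g(q')-2\xi.$$
So $q$ is feasible and $2\xi$-optimal for an affine constraint $g=0$. The same holds for a convex constraint $g\le0$ when $\lambda_-\ge0$.

### F.2 Proof of Theorem 5.1(iii)

By part (ii) and Proposition 3.1, the dense bound follows once a sweep costs $\tilde O(S^2A)$.

Consider $\kappa_s(u,z)$ for $\mathcal U^{\mathtt s}_p$ with $p<\infty$. A zero radius is trivial, and increasing the radius beyond $2A$ does not change $\mathcal F_s$. So assume $0<\beta_s\le2A$ and divide the variables by $\beta_s$. This changes the required accuracy by at most a factor $2A$. We may restrict all entries to $[0,1]$, and the norm constraint becomes
$$\sum_a(\|b_a\|_p^p+\|x_a\|_p^p)\le1.$$

Give this constraint a multiplier $\sigma\ge0$. The problem then separates over actions. For action $a$, give the constraint $\langle b_a-x_a,\mathbf 1\rangle=0$ a multiplier $\lambda$. Each coordinate now maximizes $ct-\sigma t^p$ on an interval $[0,\bar t]$. Here $c=\pi_s(a)u_i-\lambda$ for $b_a(i)$, and $c=\lambda-\pi_s(a)z_i$ for $x_a(i)$. We take the smallest maximizer, which has a closed form.

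Put $C=1+\|u\|+\|z\|$. At $\lambda=-C$ we get $x_a=0$, and at $\lambda=C$ we get $b_a=0$. Thus F.1 solves each row for a given $\sigma$.

If the solution at $\sigma=0$ satisfies the norm constraint, return it. Otherwise, apply F.1 on $\sigma\in[0,SC]$. The upper endpoint has the required sign: the unpenalized objective is at most $S(C-1)$, so comparison with $(b,x)=0$ shows that every 1-maximizer at $\sigma=SC$ satisfies the norm constraint.

For $p=\infty$, the norm constraint is part of the box and we use only $\sigma=0$. For $\mathcal U^{\mathtt{sa}}_p$, we treat each row separately with its own radius. All magnitudes and inverse accuracies are at most $2^{\operatorname{poly}(L)}$, so each state costs $\tilde O(SA)$.

**Sparse kernels.** Let $p\in\{1,2,\infty\}$. Each $b_a$ is supported on the support of $P_0(\cdot|s,a)$. For fixed multipliers, $x_a(i)$ is a nonincreasing piecewise affine function of $z_i$ with at most three pieces. The output averages at most four such functions, so it still has $O(1)$ pieces and needs no rearrangement. We store only these pieces.

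The vector $z$ is common to all states in a sweep. Sort it once, and store prefix sums of $z_i$ and $z_i^2$. Each of $\sum_ix_a(i)$, $\sum_ix_a(i)z_i$ and $\sum_ix_a(i)^2$ then costs $O(\log2S)$. Since $N\ge SA$, a sweep costs $\tilde O(N)$, and so does computing $\hat Q$.

In Step 4, $B$ has at most $N$ nonzero entries, and $W$ requires $J$ entries of each $x^s_a$. A product $\nu^\top X$ is a sum of $O(SA)$ affine pieces on intervals of the sorted states. Recording coefficient changes at their endpoints and taking prefix sums evaluates it in $O(SA)$ operations. Products with $E=X-WU$ follow. The total cost is $\tilde O(N)$. ∎

### F.3 Proof of Corollary 5.2

Write $r_{s,a},\kappa_{s,a},M_{s,a}$ for the quantities of Section 4 when $\pi_s$ chooses $a$. Each involves only row $a$. By [2, 3], the optimal robust value solves
$$v(s)=\max_a\{r_{s,a}+\gamma M_{s,a}(v,v)\}.$$

Insert this maximum over actions into $T_y$, (4) and (5), with one function $\phi_{s,a}$ for each pair. Equation (5) becomes
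$$v(s)=\max_a\,(\mathrm{id}+\phi_{s,a})^{-1}\big(r_{s,a}+\gamma\langle P_0(\cdot|s,a),v\rangle\big),$$
which is again the fixed-point equation of a $\gamma$-contraction. Every comparison in Appendix D holds for each action separately, and therefore survives the maximum.

In D.4, form one chord for each pair, with slope $\lambda_{s,a}$. The equation for $v[\hat\chi]$ is then the Bellman equation of an MDP with kernel $P_0$ and discounts $\gamma/(1+\lambda_{s,a})$. Adding an absorbing state of reward zero turns it into an ordinary MDP with discount $\gamma$.

Steps 1 and 2 now give the optimal robust value within $\delta$. A $\delta$-greedy policy has Bellman residual at most $3\delta$ at that estimate, so it loses at most $4H\delta\le\epsilon$.

The algorithm of [18] finds a $\xi$-optimal policy of an ordinary discounted MDP with high probability. It takes $S^2A+S^{2.5}$ operations, up to polylogarithmic factors in $S$, $A$, $H$, $1/\xi$ and the reward bound. We evaluate that policy, check its Bellman residual and repeat on failure. Together with F.2, this proves the bound. ∎

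## G Avoiding Proposition 3.4

We adapt the volume-reduction method of [23, 24] to maps satisfying (8). Index the coordinates by $1,\dots,J$, and let $\delta$ be as in Algorithm 1.

**Lemma G.1.** *For $J\le L$, one can find $y^*$ within $\delta/2$ using $O(J^2L)$ evaluations of $G$ on $[-H,H]^J$, each within $\eta=\delta/(8H)$, and $L^{c_0J}$ further operations. Here $c_0$ is an absolute constant.*

*Proof.* At a point $y$, define the sectors
$$\Sigma_0=\{z:z\le y\},\qquad\Sigma_i=\{z:z_i-y_i=\max_k(z_k-y_k)\ge0\}.$$
They cover $\mathbb R^J$ and overlap only in null sets. Start with $\Omega=[-H,H]^J$. Let $\Omega^*$ consist of the points of this box within $\eta$ of $y^*$, so that $\operatorname{vol}\Omega^*\ge\eta^J$.

While $\operatorname{vol}\Omega\ge\eta^J$, choose $y$ such that every sector contains at least a fraction $1/(2J+2)$ of $\Omega$, and compute an estimate $\hat G(y)$. There are two cases.

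- If $\hat G_i(y)<y_i-3\eta$ for some $i$, delete $\Sigma_i$ from $\Omega$. This sector misses $\Omega^*$. Indeed, a common point $z$, with $c=z_i-y_i$, would give $y^*\le y+c+\eta$. By (8), $y_i+c-\eta\le y_i^*\le G_i(y)+c+\eta$, which contradicts the test.
- Otherwise, record $y$ and delete $\Sigma_0$. Here $y\le G(y)+4\eta$. If $c=\max_i(y_i-y_i^*)>0$, then (8) gives $c\le\gamma c+4\eta$. Hence $y\le y^*+4H\eta$.

The loop stops after $O(J^2L)$ rounds. Some deleted sector must have met $\Omega^*$, so some recorded point satisfies $y\ge y^*-\eta$. The coordinatewise maximum of the recorded points is therefore within $4H\eta=\delta/2$ of $y^*$.

To choose each query, let $z$ be uniform on $\Omega$ and consider
$$F(y)=\mathbb E\max\{0,z_1-y_1,\dots,z_J-y_J\}+\frac1{J+1}\sum_iy_i.$$
This function is convex and coercive, with $\partial_iF=1/(J+1)-\Pr(\Sigma_i)$. Any point with $\|\nabla F\|_1\le1/(2J+2)$ is a valid query. All its sectors have positive probability, so it lies in $[-H,H]^J$. In particular, the minimizers of $F$ lie in this box.

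The density of $z$ is at most $\eta^{-J}$. Moving $y$ by $t$ changes sector membership only within $O(J^2)$ slabs of width $O(t)$. Thus $\nabla F$ is Lipschitz with a constant $C=2^{O(JL)}$, and $\|\nabla F\|_2^2\le2C(F-\min F)$. The ellipsoid method consequently visits a valid query within $\operatorname{poly}(L)$ steps.

Each gradient requires volumes of unions of cells in an arrangement of $\operatorname{poly}(L)$ hyperplanes in $\mathbb R^J$. Triangulating the arrangement computes them in $L^{O(J)}$ operations. ∎

To use this lemma, replace the sizes $2^j$ in Section 4.3 by $n^j$, where $n=\lceil L^{c_0}\rceil$, and take $J=\lfloor\log_nS\rfloor+1$. The extra work is then $L^{c_0J}\le nS=\tilde O(S)$.

In Lemma 4.4, $(c+c')/2$ becomes $c-(c-c')/n$. In D.3, the term $\alpha/2$ becomes $(1-1/n)\alpha$, so $\Psi$ contracts at rate $1-1/(3n)$. Its iteration count and required inverse accuracy grow by a factor $O(n)=\operatorname{poly}(L)$. All other steps are unchanged. Theorem 5.1 and Corollary 5.2 therefore hold without Proposition 3.4.
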